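# On the Structure of Stealthy Attacks Against Linear Time-Varying Plants Under Launch-Time Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study precomputed false data injection attacks (FDIAs) on the sensors of a linear time-varying (LTV) plant. An FDIA is called *asynchronously stealthy* if it leaves the input and the output of the controller bounded for a set of launch times of positive measure. Consider $q$ integrators followed by an LTV system of order $n$ with bounded coefficients, under any controller. We prove that every such FDIA is an exponential polynomial of some order $d\le n$ plus a remainder $O(t^{q+2(n-d)})$, and that this exponent is sharp. The attack therefore grows either exponentially or at most like $t^{q+2n}$. For uniformly observable plants with uniformly continuous coefficients, an unbounded attack of this kind forces a limit of the plant to have a non-decaying time-invariant mode. If the plant is also almost periodic and the loop is linear and uniformly exponentially stable, we characterize all such attacks. No sign condition is imposed on any kernel.

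**Keywords:** Secure control, time-varying systems, internal model principle, Padé approximation

## 1. Introduction

An attack on a sensor is most dangerous when it grows without bound while the signals seen by the operator remain small. A designer therefore needs to know which attacks can do this, and which feature of the plant allows it.

Integrators are a natural suspect, because a loop with an internal model of a signal removes that signal from its error (Francis and Wonham, 1976). Hassan and Sandberg (2025) made this precise for LTV loops with $q$ integrators. Under stability and non-negativity conditions on the kernels of the loop, they proved that a polynomial FDIA of degree $a\le q$ keeps the controller output bounded, and that this output vanishes asymptotically if $a<q$. Their simulations suggested an extension to non-positive kernels. Their results are sufficient conditions for one family of signals. The present paper takes up the converse question: if an unbounded attack is stealthy, what must the attack and the plant look like?

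For time-invariant plants, vulnerability has been characterized in terms of non-decaying modes (Mo and Sinopoli, 2010; Sui et al., 2021). Khazraei and Pajic (2022) give sufficient conditions for nonlinear plants. Griffioen et al. (2021) show that secret random switching among models with disjoint spectra exposes persistent sensor attacks. Alisic and Amin (2026) study when an attack transfers between trajectories on a Lie group. To our knowledge, the stealthy attacks against a general LTV plant have not been described structurally.

No such description is possible if the attack is perfectly synchronized with the plant, since time variation can be tailored to the signal. For example, a first-order LTV plant can hide $e^{\sqrt{t+1}}$ (Remark 2). However, an attacker who plays back a precomputed signal does not know the phase of the plant exactly. We therefore ask that the attack be stealthy for a set of launch times of positive measure. This is necessary for it to succeed with non-zero probability when the timing error has a density, however small that error is. We monitor both the input and the output of the controller. The contributions are as follows.

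1. **(structure of stealthy FDIAs):** For $q$ integrators followed by an LTV system of order $n$ with bounded coefficients, and for any controller, an asynchronously stealthy FDIA is an exponential polynomial of order $d\le n$ plus $O(t^{q+2(n-d)})$ (Theorem 1). Growth between polynomial and exponential is impossible.
2. **(sharp degree):** The exponent is attained in exponentially stable loops (Theorem 2). Thus an integrator contributes one degree, while a time-varying state can contribute two and no more.
3. **(necessity of integrators or oscillators):** Suppose the plant is uniformly observable with uniformly continuous coefficients, and the loop is linear and uniformly exponentially stable. Then an unbounded, subexponential, asynchronously stealthy FDIA exists if and only if some limit of the plant has a time-invariant mode on the imaginary axis (Theorem 3).
4. **(almost periodic plants):** If the plant is in addition almost periodic, we determine all asynchronously stealthy FDIAs (Theorem 4). For one output, the thresholds $a\le q$ and $a<q$ become necessary and sufficient once $q$ is replaced by an invariant $q^\star$ of the plant (Corollary 1). Since $q^\star$ can be smaller than $q$, the suggested extension to non-positive kernels is false in general.

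Section 2 collects preliminaries, and Section 3 states the model and the problem. Section 4 contains the main results, Section 5 gives two examples, and Section 6 concludes. Two technical proofs are placed in the appendices.

*Notations:* We write $\partial=\mathrm d/\mathrm dt$, and $|\cdot|$ for Euclidean and induced norms. The letter $c$ denotes a finite constant that may change from line to line. Roots and poles are counted with multiplicity. A signal is *subexponential* if it is $O(e^{\alpha t})$ as $t\to\infty$ for every $\alpha>0$.

## 2. Preliminaries on Exponential Polynomials and Limit Plants

**Definition 1.** A function $E:\mathbb R\to\mathbb R^m$ is an ***exponential polynomial*** if $\pi(\partial)E=0$ for some non-zero scalar polynomial $\pi$. The least degree of such a $\pi$ is the ***order*** of $E$. The roots of the minimal $\pi$ are the ***exponents*** of $E$.

The following is a variant of the classical description of finite-dimensional translation-invariant spaces (Anselone and Korevaar, 1964).

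**Lemma 1.** Let $V$ be a finite-dimensional space of continuous functions $\mathbb R\to\mathbb R^m$. Suppose $v(\cdot-\theta)\in V$ for infinitely many $\theta$ in a bounded interval. Then $v$ is an exponential polynomial, and all its translates lie in $V$.

*Proof.* Let $\theta^\star$ be an accumulation point of these $\theta$. A function belongs to a finite-dimensional function space exactly when it is annihilated by every finite combination $\ell$ of point evaluations that annihilates the space.

Let $\psi$ be a smooth, compactly supported mollifier, and let $\ell$ annihilate $V*\psi$. The smooth function $\theta\mapsto\ell((v*\psi)(\cdot-\theta))$ has zeros accumulating at $\theta^\star$, so all its derivatives vanish there. Hence all derivatives of $(v*\psi)(\cdot-\theta^\star)$ lie in $V*\psi$. It follows that $\pi(\partial)(v*\psi)=0$ for some $\pi$ of degree at most $\dim V$ with unit coefficient norm.

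Let $\psi$ tend to the Dirac mass along a sequence for which $\pi$ converges. In the limit, $\pi(\partial)v=0$ in the sense of distributions, so $v$ is an exponential polynomial. Finally, if $\ell$ annihilates $V$, then $\theta\mapsto\ell(v(\cdot-\theta))$ is analytic with accumulating zeros, and so it vanishes identically. $\square$

Next, consider $\dot x=A(t)x$, $y=C(t)x$, with transition matrix $\Phi$. Suppose $A$ and $C$ are bounded and uniformly continuous. Suppose also that the pair is *uniformly observable*: for some $T_0,\alpha_0>0$,

$$\int_t^{t+T_0}|C(s)\Phi(s,t)\xi|^2\,\mathrm ds\ \ge\ \alpha_0|\xi|^2\qquad\text{for all }t\ge0\text{ and all }\xi. \tag{1}$$

**Definition 2.** A ***limit plant*** $\omega=(A_\omega,C_\omega)$ is a locally uniform limit on $\mathbb R$ of translates $(A,C)(t_k+\cdot)$ with $t_k\to\infty$. The set of limit plants is $\Omega$. For $\omega\in\Omega$:

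- $V_\omega$ is the space of ***free outputs*** $C_\omega(\cdot)\Phi_\omega(\cdot,0)\xi$.
- The ***core*** $W_\omega$ consists of the functions all of whose translates lie in $V_\omega$.
- A number $\lambda\in\mathbb C$ is a ***time-invariant mode*** of $\omega$ if $ge^{\lambda t}$ is a complex free output for some constant vector $g\ne0$.

The mode $\lambda=0$ is an integrator as seen from the sensor, and a non-zero imaginary mode is an undamped oscillator. Limit plants are the limiting equations of Sell (1967). By the Arzelà–Ascoli theorem, every sequence $t_k\to\infty$ has a subsequence that produces one, and $\Omega$ is compact. Each limit plant satisfies (1) for all real $t$.

**Lemma 2.**

a) Let $\omega_k\to\omega$ locally uniformly, where the $\omega_k$ are limit plants or translates of $(A,C)$ by $t_k\to\infty$. Let $v_k$ be free outputs of $\omega_k$ that are bounded in $L^2$ on a fixed interval of length $T_0$. Then a subsequence of $v_k$ converges locally uniformly to a member of $V_\omega$.

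b) If $(A,C)$ is Bohr almost periodic, then $\Omega$ contains all its translates, and $W_\omega$ is the same space $W$ for every $\omega\in\Omega$.

*Proof.* a) By (1), the initial states are bounded. Take a convergent subsequence and use continuous dependence on the coefficients.

b) For an almost periodic function, $\Omega$ is the closure of its translates, and the translates of each $\omega\in\Omega$ are dense in $\Omega$ (Fink, 1974). If $v\in W_\omega$, then every translate of $v$ is a free output of every translate of $\omega$. By a), it lies in $V_{\omega'}$ for every $\omega'\in\Omega$. Thus $W_\omega\subseteq W_{\omega'}$, and equality follows by symmetry. $\square$

## 3. System Description and Problem Formulation

### 3.1 Setup

We use the loop of Hassan and Sandberg (2025), with vector-valued signals and feedthrough allowed. All signals are deviations from a nominal trajectory, and all initial states are zero.

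- The subsystem $\mathcal Q$ integrates its input $q\ge0$ times: $\partial^qu_{\rm p}=u_{\rm q}$.
- The subsystem $\mathcal P$ has order $n\ge0$ and obeys
$$\dot x_{\rm p}=A_{\rm p}(t)x_{\rm p}+B_{\rm p}(t)u_{\rm p},\qquad y_{\rm p}=C_{\rm p}(t)x_{\rm p}+D_{\rm p}(t)u_{\rm p}\in\mathbb R^m. \tag{2}$$
Its four matrices are continuous and bounded in norm by $M$.
- The controller $\mathcal C$ maps $u_{\rm c}$ to $u_{\rm q}$. Unless stated otherwise, it is any causal map, possibly nonlinear, for which the loop has a unique measurable and locally bounded solution.

Taking $q=0$ covers every finite-dimensional LTV plant with bounded continuous coefficients. By *the plant* we mean the cascade $\mathcal{PQ}$, which we write as

$$\dot x=A(t)x+B(t)u_{\rm q},\qquad y_{\rm p}=C(t)x+D(t)u_{\rm q}. \tag{3}$$

### 3.2 Problem Statement

An FDIA is a right-continuous, locally bounded signal $y_{\rm a}:\mathbb R\to\mathbb R^m$ that vanishes for $t<0$. When it is launched at time $\tau\ge0$, the controller receives

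$$u_{\rm c}(t)=y_{\rm p}(t)+y_{\rm a}(t-\tau). \tag{4}$$

The attacker may know the entire model when designing $y_{\rm a}$, but does not adapt the signal to measurements.

**Definition 3.** The FDIA $y_{\rm a}$ is

1. ***$\epsilon$-stealthy at $\tau$*** if $|u_{\rm c}(t)|\le\epsilon$ and $|u_{\rm q}(t)|\le\epsilon$ for all $t\ge0$, and ***stealthy at $\tau$*** if this holds for some finite $\epsilon$;
2. ***untraceable at $\tau$*** if, in addition, $u_{\rm c}(t)\to0$ and $u_{\rm q}(t)\to0$;
3. ***asynchronously stealthy (untraceable)*** if it is stealthy (untraceable) at every $\tau$ in some set of positive Lebesgue measure.

In item 3, the bound $\epsilon$ may depend on $\tau$. By (4), a stealthy attack causes the true deviation $y_{\rm p}(t)=-y_{\rm a}(t-\tau)+O(1)$. Its growth is therefore also the growth of the damage.

**Remark 1.** The definition of Hassan and Sandberg (2025) monitors $u_{\rm q}$ alone. A converse must also look at $u_{\rm c}$, because a low-pass controller filters out rapid oscillations of arbitrarily large amplitude. If only $u_{\rm q}$ is monitored and $\mathcal C$ is linear and time-invariant of order $n_{\rm c}$, then
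$$u_{\rm q}=\mathcal{CP}u_{\rm p}+(\mathcal Cy_{\rm a})(\cdot-\tau).$$
In that case Theorem 1 applies to the filtered attack $\mathcal Cy_{\rm a}$, with $n+n_{\rm c}$ in place of $n$.

> **Problem 1.** Which signals can be asynchronously stealthy, and which plants admit an unbounded one?

## 4. Structure of Stealthy Attacks Against Linear Time-Varying Systems

We first turn stealth into a property of the signal $y_{\rm a}$ alone. We then bound the growth of $y_{\rm a}$, and finally identify the part of the plant that permits this growth.

### 4.1 Recurrence-Based Representation of $y_{\rm a}$

Fix $0<h\le1$. Let $X$ be the Banach space of bounded right-continuous functions $[0,h)\to\mathbb C^m$ with the supremum norm. Cut the attack into the segments $y_k:=y_{\rm a}(kh+\cdot)\in X$, so that $y_k=0$ for $k<0$.

**Lemma 3.** Suppose $y_{\rm a}$ is $\epsilon$-stealthy at $\tau_j=\tau_0+jh$ for $j=0,\dots,n$. Then for each $k\ge0$ there are scalars $b_{k,0},\dots,b_{k,n}$ such that

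$$\sum_{j=0}^n|b_{k,j}|=1,\qquad\Big\|\sum_{j=0}^nb_{k,j}\,y_{i-j}\Big\|\le\eta_k\quad\text{for }i=k,\dots,k+n. \tag{5}$$

Here $\eta_k\le c\,\epsilon\,(1+\tau_0+kh)^q$, with $c=c(n,q,M)$. If $y_{\rm a}$ is untraceable at each $\tau_j$, then $\eta_k=o(k^q)$.

*Proof.* Mark the signals produced by the launch time $\tau_j$ with a superscript $j$. Put $t_k=\tau_0+kh$ and $I_k=[t_k,t_k+n+1]$. The $n+1$ vectors $x_{\rm p}^j(t_k)\in\mathbb R^n$ are linearly dependent. Choose normalized coefficients with $\sum_jb_{k,j}x_{\rm p}^j(t_k)=0$.

The function $\sum_jb_{k,j}y_{\rm p}^j$ is then the response of (2), from the zero state at $t_k$, to the input $\sum_jb_{k,j}u_{\rm p}^j$. By variation of constants and (4), for $t\in I_k$,

$$\Big|\sum_jb_{k,j}\,y_{\rm a}(t-\tau_0-jh)\Big|\ \le\ \eta_k:=c\,\max_j\,\sup_{I_k}\big(|u_{\rm c}^j|+|u_{\rm p}^j|\big).$$

Taking $t=\tau_0+ih+s$ with $0\le s<h$ gives (5). The bounds on $\eta_k$ follow because $|u_{\rm p}^j(t)|\le\epsilon t^q/q!$, and because $u_{\rm q}^j\to0$ implies $u_{\rm p}^j=o(t^q)$. $\square$

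The coefficients in (5) may change arbitrarily with $k$, and the recurrences may be arbitrarily ill-conditioned. The next lemma shows that (5) is nevertheless very restrictive.

**Lemma 4.** Let $X$ be a complex Banach space and let $n\ge1$. Suppose $y_k\in X$ vanishes for $k<0$ and satisfies (5) with $\eta_k=O(k^q)$. Put $F(z)=\sum_{k\ge0}y_kz^k$.

a) The series $F$ converges near $0$ and extends meromorphically to $|z|<1$, where it has $d\le n$ poles.

b) Let $r_k$ be the Taylor coefficients of $F$ minus its principal parts at these poles. Then $\|r_k\|=O(k^{q+2(n-d)})$. If $\eta_k=o(k^q)$, then $O$ can be replaced by $o$.

c) If $d=0$, then for every $k\ge0$, with $\sigma=1/(k+4)$,
$$\|y_k\|\le c(n)\,\sigma^{1-2n}\sum_{l\ge0}(\eta_l+\eta_{l+1})(1-\sigma)^l.$$

The proof is in Appendix A. Part a) follows the telescoping method used for rows of the Padé table (Gonchar, 1975; Cacoq et al., 2013, Lemma 1 and Theorem 7). By itself, it shows only that $r_k$ is subexponential. The case $n=1$ is related to the integer sequences of Pisot (1938), whose higher-order analogues were considered by Ekhad et al. (2016). The new part is the sharp power bound for every $n$.

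### 4.2 Stealth and the Growth of the Attack

We can now state the main result.

**Theorem 1.** Consider the setup of Section 3.1 with any controller.

a) If $y_{\rm a}$ is asynchronously stealthy, then

$$y_{\rm a}(t)=E(t)+O\big(t^{\,q+2(n-d)}\big)\qquad\text{as }t\to\infty, \tag{6}$$

where $E$ is an exponential polynomial of order $d\le n$ whose exponents have positive real parts. In particular, either $\limsup_{t\to\infty}t^{-1}\log|y_{\rm a}(t)|>0$ or $y_{\rm a}(t)=O(t^{q+2n})$.

b) If $y_{\rm a}$ is asynchronously untraceable, then (6) holds with $o$ in place of $O$.

c) Suppose $y_{\rm a}$ is subexponential and $\epsilon$-stealthy at the $n+1$ launch times $\tau_0,\tau_0+h,\dots,\tau_0+nh$, where $0<h\le1$. Then, for all $t\ge0$,
$$|y_{\rm a}(t)|\le c(n,q,M)\,\epsilon\,(1+\tau_0+t)^q\,(1+t/h)^{2n}.$$

*Proof.* If $n=0$, then $y_{\rm a}(\cdot-\tau)=u_{\rm c}-D_{\rm p}u_{\rm p}$, and all claims follow with $E=0$. Let $n\ge1$. We prove a) and b) together.

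Let $\Theta$ be a bounded set of positive measure on which the attack is stealthy, or untraceable in case b). The measure of $\bigcap_{j=0}^n(\Theta-jh)$ is continuous in $h$ and positive at $h=0$. Hence, for *every* sufficiently small $h>0$, the set $\Theta$ contains a progression $\tau_0,\dots,\tau_0+nh$. Lemmas 3 and 4 apply to each such $h$. Write $F_h$ for the corresponding series.

Since $F_h$ converges near $0$, the Laplace transform $Y(\zeta)$ of $y_{\rm a}$ exists for large $\operatorname{Re}\zeta$, and

$$Y(\zeta)=\int_0^he^{-\zeta s}\,F_h(e^{-\zeta h})(s)\,\mathrm ds. \tag{7}$$

Thus $Y$ extends meromorphically to $\operatorname{Re}\zeta>0$, with its poles in finitely many cosets of $(2\pi\mathrm i/h)\mathbb Z$. The same holds for a second spacing $h'$ with $h/h'$ irrational. A coset of one lattice meets a coset of the other in at most one point. Therefore $Y$ has finitely many poles in $\operatorname{Re}\zeta>0$.

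Let $E$ be the exponential polynomial whose Laplace transform is the sum of the principal parts of $Y$ at these poles, and let $d$ be its order. It is real because $y_{\rm a}$ is real. Now choose $h$ so small that distinct exponents $\lambda$ of $E$ give distinct numbers $e^{-\lambda h}$. The generating series $F_E$ of the segments of $E$ then has exactly $d$ poles, all in $0<|z|<1$, and it equals the sum of its principal parts.

We claim that $F_h-F_E$ has no pole in the unit disc. Otherwise, let $e^{-\lambda h}$ be a pole, with leading Laurent coefficient $f\in X\setminus\{0\}$. Formula (7) also holds for $y_{\rm a}-E$, whose transform is holomorphic at each point $\lambda+2\pi\mathrm il/h$. Hence

$$\int_0^he^{-2\pi\mathrm ils/h}\,e^{-\lambda s}f(s)\,\mathrm ds=0\qquad\text{for all }l\in\mathbb Z.$$

So $f=0$ almost everywhere, and then everywhere by right continuity. This is a contradiction.

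It follows that $F_E$ is the sum of the principal parts of $F_h$. Lemma 4a) gives $d\le n$. The coefficients $r_k$ are the segments of $y_{\rm a}-E$, so Lemma 4b) gives a) and b).

In case c), $F_h$ converges in the unit disc, so $d=0$. Inserting the bound of Lemma 3 into Lemma 4c) gives $\|y_k\|\le c\,\epsilon\,(k+4)^{2n}(1+\tau_0+kh)^q$, which is the claim. $\square$

Theorem 1 uses no stability property. To construct stealthy attacks, we need the following assumption.

**Assumption 1.** The controller has the form $\dot x_{\rm c}=A_{\rm c}(t)x_{\rm c}+B_{\rm c}(t)u_{\rm c}$, $u_{\rm q}=C_{\rm c}(t)x_{\rm c}$, with bounded continuous matrices. The attack-free loop is uniformly exponentially stable.

**Lemma 5.** Suppose Assumption 1 holds. Let $\hat x$ be locally absolutely continuous on $[0,\infty)$, and put
$$e_1=\dot{\hat x}-A\hat x,\qquad e_2=y_{\rm a}(\cdot-\tau)-C\hat x.$$
If $e_1$ and $e_2$ are bounded, then $y_{\rm a}$ is stealthy at $\tau$. If they also tend to zero, then $y_{\rm a}$ is untraceable at $\tau$.

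*Proof.* The variable $\tilde x=x+\hat x$ satisfies $\dot{\tilde x}=A\tilde x+Bu_{\rm q}+e_1$ and $u_{\rm c}=C\tilde x+Du_{\rm q}+e_2$. Hence $(\tilde x,x_{\rm c})$ is the state of the uniformly exponentially stable loop driven by $e_1$ and $e_2$. $\square$

**Theorem 2.** Let $n+q\ge1$, and let $E$ be a real scalar exponential polynomial of order $d\le n$.

a) There is a loop satisfying Assumption 1 in which $E+r$ is stealthy at every launch time, for every polynomial $r$ of degree at most $q+2(n-d)$.

b) There is such a loop in which $E+r$ is untraceable at every launch time, for every polynomial $r$ of degree less than $q+2(n-d)$.

*Proof.* Put $\nu=n-d$. Take $a=q+2\nu$ in case a), and $a=q+2\nu-1$ in case b). Let $\pi$ be the monic minimal polynomial of $E$, and define

$$\mathcal L=(t+1)^{-\nu}\prod_{j=0}^{\nu-1}\big((t+1)\partial-a+j\big).$$

This is a monic differential operator of order $\nu$ whose lower coefficients are $O(1/(t+1))$. Let $\mathcal P$ be the companion realization of $\mathcal L\pi(\partial)y_{\rm p}=u_{\rm p}$.

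The matrices of the plant converge to a minimal realization of $1/(\zeta^{q+\nu}\pi(\zeta))$. Choose an observer-based time-invariant controller that stabilizes this limit. The closed-loop matrix then converges to a Hurwitz matrix, so Assumption 1 holds.

For an integer $0\le\beta\le a$, the function $\partial^q\mathcal L(t+1)^\beta$ is a multiple of $(t+1)^{\beta-\nu-q}$. It is zero if $\beta>a-\nu$. Otherwise its exponent is at most $a-2\nu-q$, which is $0$ in case a) and $-1$ in case b).

Let $v(t)=(E+r)(t-\tau)$, given by the same formula also for $t<\tau$. Then $\pi(\partial)v$ is a polynomial of degree at most $a$. So $\partial^q\mathcal L\pi(\partial)v$ is bounded in case a), and it tends to zero in case b). Take

$$\hat x=\big(v,\dots,\partial^{n-1}v,\ \mathcal L\pi(\partial)v,\dots,\partial^{q-1}\mathcal L\pi(\partial)v\big).$$

Then $e_1=B\,\partial^q\mathcal L\pi(\partial)v$, and $e_2=0$ for $t\ge\tau$. Lemma 5 completes the proof. $\square$

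**Remark 2.** Timing uncertainty cannot be dropped from Theorem 1. Let $v(t)=e^{\sqrt{t+1}}$, and stabilize the plant $\dot y_{\rm p}=(\dot v/v)y_{\rm p}+u_{\rm q}$ as above. Lemma 5 with $\hat x=v$ shows that $v$ is untraceable at $\tau=0$, although it does not have the form (6).

### 4.3 Stealth and the Time-Invariant Core of the Plant

We now turn to the second half of Problem 1.

**Assumption 2.** The pair $(A,C)$ in (3) is uniformly continuous and satisfies (1).

For a given launch time $\tau$, let $v_t(s):=-C(t+s)\Phi(t+s,t)x(t)$. This is a free output of the plant translated by $t$. By (3), (4) and variation of constants, for every $T>0$ and $t\ge T$,

$$\sup_{|s|\le T}\big|y_{\rm a}(t+s-\tau)-v_t(s)\big|\ \le\ c_T\sup_{|s|\le T}\big(|u_{\rm c}|+|u_{\rm q}|\big)(t+s). \tag{8}$$

**Theorem 3.** Suppose Assumption 2 holds.

a) For any controller, if an unbounded FDIA is asynchronously stealthy, then some limit plant has a time-invariant mode $\lambda$ with $\operatorname{Re}\lambda\ge0$. If the FDIA is subexponential, one can take $\operatorname{Re}\lambda=0$.

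b) Conversely, suppose Assumption 1 holds and some limit plant has a time-invariant mode on the imaginary axis. Then some unbounded FDIA of growth $O(\sqrt t)$ is untraceable at every launch time.

*Proof.* a) Let $\tau_0,\tau_1,\dots$ be distinct stealthy launch times in a bounded interval. Put $\theta_j=\tau_j-\tau_0$ and $y=y_{\rm a}(\cdot-\tau_0)$.

In the general case, choose $t_k\in[0,k]$ at which $|y|$ is at least half its supremum on $[0,k]$. In the subexponential case, choose instead $t_k\ge0$ at which $|y(t)|e^{-t/k}$ is at least half its supremum on $[0,\infty)$. In both cases $m_k:=|y(t_k)|\to\infty$, and so $t_k\to\infty$.

The functions $\tilde y_k=y(t_k+\cdot)/m_k$ satisfy $|\tilde y_k(0)|=1$ and $|\tilde y_k|\le2$ on $(-\infty,0]$. In the subexponential case, they also satisfy $|\tilde y_k(s)|\le2e^{s/k}$ for all $s$.

Pass to a subsequence along which the plant translated by $t_k$ converges to some $\omega\in\Omega$. Divide (8), taken at the launch time $\tau_j$, by $m_k$. This shows that $\tilde y_k(\cdot-\theta_j)$ differs from a free output of the translated plant by a term that tends to zero locally uniformly.

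For $j=0$, Lemma 2a) gives a further subsequence with $\tilde y_k\to v\in V_\omega$ locally uniformly, where $|v(0)|=1$. For the other $j$, it then gives $v(\cdot-\theta_j)\in V_\omega$.

By Lemma 1, the translates of $v$ span a non-zero finite-dimensional space of exponential polynomials in $V_\omega$. Differentiation acts on its complexification, and so has an eigenvector $ge^{\lambda t}$ there. Every function in this space is bounded on $(-\infty,0]$, which gives $\operatorname{Re}\lambda\ge0$. In the subexponential case, these functions are bounded on $\mathbb R$, which gives $\operatorname{Re}\lambda=0$.

b) Let $\dot\chi=A_\omega\chi$ and $C_\omega\chi=ge^{\lambda t}$, with $\operatorname{Re}\lambda=0$. After multiplication by a scalar, $\operatorname{Re}g\ne0$. By (1), $\chi$ is bounded on $\mathbb R$.

Choose $t_k$ so that the intervals $[t_k-2k^2,t_k+2k^2]$ are disjoint subsets of $(0,\infty)$, and so that $(A,C)(t_k+\cdot)$ is within $k^{-2}$ of $\omega$ on $[-2k^2,2k^2]$. Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(0)=1$. Define

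$$y_{\rm a}(t)=\sum_{k\ge1}k\,\psi\Big(\frac{t-t_k}{k^2}\Big)\operatorname{Re}\big(ge^{\lambda(t-t_k)}\big),$$

$$\hat x(t)=\sum_{k\ge1}k\,\psi\Big(\frac{t-\tau-t_k}{k^2}\Big)\operatorname{Re}\big(e^{-\lambda\tau}\chi(t-t_k)\big).$$

The attack is unbounded because $y_{\rm a}(t_k)=k\operatorname{Re}g$. It is $O(\sqrt t)$ because $t\ge k^2$ on the support of its $k$-th term. Once $k^2\ge\tau$, both $e_1$ and $e_2$ are $O(1/k)$ on the support of the $k$-th term of $\hat x$. They vanish between these supports. Lemma 5 now applies. $\square$

For almost periodic plants, which include periodic and quasi-periodic ones, the stealthy attacks can be listed completely. By Lemmas 1 and 2b), such a plant has a single core $W$, which consists of exponential polynomials. Let $S$ be differentiation on $W$, and let $H$ be evaluation at $0$. Then

$$W=\{He^{St}\xi\},\qquad (H,S)\text{ observable}.$$

The case $W=\{0\}$ is allowed. Let $\operatorname{dist}_T$ denote distance in the supremum norm on $[-T,T]$.

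**Lemma 6.** Suppose Assumption 2 holds and $(A,C)$ is almost periodic. Let $\theta_1,\theta_2,\dots$ be distinct numbers in a bounded interval. Then there is an integer $k\ge1$ such that, for all $\omega\in\Omega$ and $v\in V_\omega$,

$$\operatorname{dist}_1(v,W)\le k\max_{1\le j\le k}\operatorname{dist}_k\big(v(\cdot-\theta_j),V_\omega\big). \tag{9}$$

The proof is in Appendix B.

**Theorem 4.** Suppose Assumptions 1 and 2 hold and $(A,C)$ is almost periodic. The following are equivalent:

(i) $y_{\rm a}$ is stealthy at infinitely many launch times in some bounded interval.

(ii) $y_{\rm a}$ is stealthy at every launch time.

(iii) There is a locally absolutely continuous $\xi$ on $[0,\infty)$ such that $\dot\xi-S\xi$ and $y_{\rm a}-H\xi$ are bounded.

The same equivalence holds for untraceability, if the two signals in (iii) are also required to tend to zero.

*Proof.* Clearly (ii) implies (i).

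*(iii) implies (ii).* For each $t$ and $\xi_0$, the function $s\mapsto He^{S(s-t)}\xi_0$ is a free output of the plant. By (1), it comes from a unique state $\Pi(t)\xi_0$ at time $t$, and $\Pi$ is bounded. Uniqueness gives $\Pi(t)e^{St}=\Phi(t,0)\Pi(0)$. Hence
$$\dot\Pi=A\Pi-\Pi S,\qquad C\Pi=H.$$
Extend $\xi$ as a constant to negative times, and put $\hat x(t)=\Pi(t)\xi(t-\tau)$. Then $e_1=\Pi\cdot(\dot\xi-S\xi)(\cdot-\tau)$ and $e_2=(y_{\rm a}-H\xi)(\cdot-\tau)$. Lemma 5 gives (ii).

*(i) implies (iii).* Let $\tau_0,\tau_1,\dots$ be distinct launch times as in (i), and put $\theta_j=\tau_j-\tau_0$. Take $k$ from Lemma 6, and put $T=k+\max_{j\le k}|\theta_j|$. For an integer $l\ge T$, let $\epsilon_l$ be the supremum of $|u_{\rm c}|+|u_{\rm q}|$ over $|t-\tau_0-l|\le T$ and over the launch times $\tau_0,\dots,\tau_k$. The sequence $\epsilon_l$ is bounded, and it tends to zero in the untraceable case.

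Let $\omega$ be the plant translated by $\tau_0+l$. By (8) at $\tau_0$, the function $y_{\rm a}(l+\cdot)$ is within $c\,\epsilon_l$ of some $v\in V_\omega$ on $[-T,T]$. By (8) at $\tau_1,\dots,\tau_k$, the right side of (9) is then at most $c\,\epsilon_l$. So there is $\xi_l$ with

$$|y_{\rm a}(l+s)-He^{Ss}\xi_l|\le c\,\epsilon_l\qquad\text{for }|s|\le1.$$

Compare the estimates for $l$ and $l+1$ on $[l,l+1]$. Since $(H,S)$ is observable, the vector $w_l:=e^{-S}\xi_{l+1}-\xi_l$ satisfies $|w_l|\le c(\epsilon_l+\epsilon_{l+1})$. Define
$$\xi(l+s)=e^{Ss}(\xi_l+s\,w_l),\qquad 0\le s\le1,$$
and extend $\xi$ as a constant to the remaining initial interval. Then $\xi$ is locally absolutely continuous. On $[l,l+1]$, both $\dot\xi-S\xi=e^{Ss}w_l$ and $y_{\rm a}-H\xi$ are at most $c(\epsilon_l+\epsilon_{l+1})$. This proves (iii). $\square$

Thus an attacker without exact timing can exploit only the time-invariant system $(H,S)$. The time variation does not have to be random or secret for this to hold.

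**Corollary 1.** Suppose the hypotheses of Theorem 4 hold.

a) An unbounded asynchronously stealthy FDIA exists if and only if $S$ has an eigenvalue with non-negative real part.

b) Let $m=1$, and let $q^\star\ge0$ be the largest integer such that all polynomials of degree less than $q^\star$ are free outputs of the plant. For any fixed launch time and any integer $a\ge0$, the FDIA $t^a$ is stealthy if and only if $a\le q^\star$. It is untraceable if and only if $a<q^\star$.

*Proof.* a) If $S$ has no such eigenvalue, then (iii) makes $y_{\rm a}$ bounded. An imaginary eigenvalue is covered by Theorem 3b). An eigenvalue with positive real part gives an unbounded signal $He^{St}\xi_0$, which satisfies (iii).

b) The polynomials of degree less than $q^\star$ form a translation-invariant space, so they lie in $W$.

For sufficiency, take $\xi=0$ if $q^\star=0$. Otherwise, let $\xi(t)\in W$ be the Taylor polynomial of $s\mapsto(t+s)^a$ of degree less than $q^\star$. Then $H\xi=t^a$, and $\dot\xi-S\xi$ is $\partial^{q^\star}t^a$ times a fixed element of $W$. So (iii) holds when $a\le q^\star$, and both signals in (iii) vanish when $a<q^\star$.

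For necessity, suppose that $t^a$ is stealthy at $\tau$ with $a>q^\star$, or untraceable at $\tau$ with $a=q^\star$. Choose $t_k\to\infty$ such that $(A,C)(t_k+\cdot)\to(A,C)$. In (8), expand $(t_k-\tau+s)^a$ in powers of $s$. The terms of degree less than $q^\star$ lie in $W$, so they can be absorbed into the free output. Now divide by $\binom{a}{q^\star}(t_k-\tau)^{a-q^\star}$. The remaining polynomial tends to $s^{q^\star}$, and the right side of (8) tends to zero. By Lemma 2a), $s^{q^\star}$ is a free output of the plant. This contradicts the definition of $q^\star$. $\square$

**Remark 3.** If $\mathcal P$ is time-invariant and the single-input, single-output cascade is observable, then $q^\star\ge q$. The sufficient conditions of Hassan and Sandberg (2025) then hold for every controller satisfying Assumption 1, whatever the sign of its kernel. Their Volterra stability hypothesis is not the same as Assumption 1, so Corollary 1 does not contain their theorems.

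## 5. Examples

### Example 1 (Non-positive-kernel feedback)

Take $q=1$, $y_{\rm p}=(2+\sin t)u_{\rm p}$, and the controller
$$\dot x_{\rm c}=-4x_{\rm c}+u_{\rm c},\qquad u_{\rm q}=-x_{\rm c}.$$
Its kernel $-e^{-4(t-s)}$ is negative. Without an attack, $x=u_{\rm p}$ obeys $\ddot x+4\dot x+(2+\sin t)x=0$. With $w=x+\dot x/2$ and $J=x^2+w^2$, we have
$$\dot J=-4J+(6-\sin t)\,xw\le-J/2.$$
So Assumption 1 holds. Assumption 2 holds because $A=0$ and $C=2+\sin t\ge1$.

The free outputs are the multiples of $2+\sin t$. Hence $W=\{0\}$ and $q^\star=0$. Although the loop contains an integrator, every asynchronously stealthy FDIA is bounded, and a ramp is never stealthy. The unbounded FDIA $t(2+\sin t)$ is stealthy when $\tau$ is a multiple of $2\pi$, by Lemma 5 with $\hat x=t-\tau$. By Theorem 4, it is stealthy at only finitely many launch times in each bounded interval.

The ramp is exposed even if only $u_{\rm q}$ is monitored. Suppose $y_{\rm a}=t$, $\tau=0$, and $u_{\rm q}$ is bounded. Then $u_{\rm p}$ is Lipschitz, and $\int_t^{t+s}u_{\rm c}$ is bounded uniformly for $0\le s\le2\pi$. At multiples $t$ of $2\pi$, this says
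$$u_{\rm p}(t)(2s+1-\cos s)+ts=O(1).$$
Taking $s=2\pi$ gives $u_{\rm p}(t)=-t/2+O(1)$. Taking $s=\pi$ then gives $t=O(1)$, a contradiction. So the rule $a\le q$ does not extend to all stable loops with non-positive kernels.

### Example 2 (Satellite on an elliptical orbit)

Consider planar motion linearized about a Kepler orbit with radius $R(t)$, angular rate $w(t)$ and gravitational parameter $\mu$. We take $q=0$ and $n=4$. The measured radial and transverse deviations satisfy the equations of Tschauner and Hempel (1965), written here in time:

$$\begin{aligned}\ddot y_1&=\phantom{-}2w\dot y_2+\dot wy_2+(w^2+2\mu/R^3)\,y_1+u_1,\\ \ddot y_2&=-2w\dot y_1-\dot wy_1+(w^2-\mu/R^3)\,y_2+u_2.\end{aligned}$$

This plant is periodic and observable on every interval, so Assumption 2 holds. Its limit plants are its translates, which have the same time-invariant modes.

On a circular orbit, $w^2=\mu/R^3$ is constant, and $(y_1,y_2)=(0,1)$ is a free output. By Theorem 3b), every loop satisfying Assumption 1 admits an unbounded FDIA that is untraceable at all launch times.

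Now let the eccentricity lie in $(0,1)$, and put $t=0$ at perigee. Then $R$ and $w$ are even, while $\dot w$ is odd and not identically zero. Substitute $(g_1,g_2)e^{\lambda t}$ into the free equations, cancel $e^{\lambda t}$, and take odd parts. This gives $\dot wg_1=\dot wg_2=0$, so there is no time-invariant mode. By Theorem 3a), every asynchronously stealthy FDIA against this linearized model is bounded, for every controller.

## 6. Conclusion

For LTV plants with bounded coefficients, an arbitrarily small uncertainty in the launch time fixes the form of a stealthy precomputed attack. It is an exponential polynomial of order $d\le n$ plus a remainder of growth at most $t^{q+2(n-d)}$, and this exponent is attained. Under uniform continuity and observability, unbounded subexponential growth can be traced to a time-invariant integrator or oscillator in a limit of the plant. In stable linear loops with almost periodic plants, a single time-invariant core accounts for all asynchronously stealthy attacks.

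These results concern linear plants and attacks that do not use measurements. They do not bound the time until a mistimed attack is detected. Finding how that delay depends on the timing error is a natural next problem.

## Appendix A. Proof of Lemma 4

We will write $F$ as a telescoping sum of rational functions. Their poles may be spread throughout the disc, so no single contour need stay away from all of them. The following supporting result replaces the triangle inequality in this situation. Its constant does not depend on the number of terms.

For a closed disc $\Delta$, let $|f|_\Delta$ be the maximum norm of $f$ on $\Delta$. Let $\alpha\Delta$ be the concentric disc with the radius multiplied by $\alpha$.

**Lemma 7.** Let $0<\alpha<1$. Let $b_0,\dots,b_L$ be non-zero scalar polynomials of degree at most $n$, and let $U_0,\dots,U_L$ be $X$-valued polynomials of any degree. Put $Z_{ij}=b_iU_j-b_jU_i$. Then, for every closed disc $\Delta$,

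$$\frac{|Z_{0L}|_{\alpha\Delta}}{|b_0|_\Delta\,|b_L|_\Delta}\ \le\ c(n,\alpha)\sum_{i=0}^{L-1}\frac{|Z_{i,i+1}|_\Delta}{|b_i|_\Delta\,|b_{i+1}|_\Delta}.$$

*Proof.* After rescaling, $\Delta$ is the unit disc and $|b_i|_\Delta=1$ for all $i$. Put $f_i=U_i/b_i$, and define
$$\delta_r(i,j)=\max_{|z|=r}\|Z_{ij}(z)\|,\qquad\Lambda(i,j)=\sum_{i\le l<j}\delta_1(l,l+1).$$
By the maximum principle, $\delta_r$ is non-decreasing in $r$.

Suppose $z\in\Delta$ is at distance at least $\rho\in(0,1]$ from every root $\lambda$ of $b_i$. For $w\in\Delta$, we have $|w-\lambda|\le|z-\lambda|+2\le(3/\rho)|z-\lambda|$. Therefore

$$|b_i(z)|\ge(\rho/3)^n. \tag{A.1}$$

Also, at any point of $\Delta$ where $|b_i|,|b_j|\ge\kappa>0$,

$$\|Z_{ij}\|\le\|f_j-f_i\|\le\kappa^{-2}\|Z_{ij}\|. \tag{A.2}$$

Take $0<r<r'\le1$ and any four indices $j_0,\dots,j_3$. Split the annulus $r<|z|<r'$ into $4n+1$ open annuli of equal width. One of them contains no root of the four polynomials. Applying (A.1), (A.2) and the triangle inequality on its middle circle gives

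$$\delta_r(j_0,j_3)\le c(n,r'-r)\sum_{l=0}^2\delta_{r'}(j_l,j_{l+1}). \tag{A.3}$$

We now prove the following by induction on $\mu\ge0$.

*Claim.* If each of $b_{i_0},\dots,b_{i_1}$ has at most $\mu$ roots in $r<|z|<r'$, then
$$\delta_r(i_0,i_1)\le c(n,\mu,r'-r)\,\Lambda(i_0,i_1).$$

Put $r_l=r+l(r'-r)/3$ for $l=0,\dots,3$. Call an index $i\in[i_0,i_1]$ *clear* if $b_i$ has no root in $r_0<|z|<r_1$, and *blocked* otherwise. If $\mu=0$, no index is blocked. If $\mu\ge1$ and $i$ is blocked, then $b_i$ has at most $\mu-1$ roots in $r_2<|z|<r_3$.

Suppose $i\le j$ and every index strictly between them is blocked. Then

$$\delta_{r_1}(i,j)\le c\,\Lambda(i,j). \tag{A.4}$$

This is immediate if $j\le i+1$. Otherwise, the induction hypothesis on the annulus $r_2<|z|<r_3$ gives $\delta_{r_2}(i+1,j-1)\le c\,\Lambda(i+1,j-1)$. Then (A.3), with radii $r_1<r_2$ and indices $i,i+1,j-1,j$, gives (A.4).

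If no index is clear, (A.4) proves the claim. Otherwise, let $k_1<\dots<k_s$ be the clear indices, and put $r_*=(r_0+r_1)/2$. By (A.1), all the $|b_{k_l}|$ have the common lower bound $((r'-r)/18)^n$ on the circle $|z|=r_*$. We may therefore add all the differences $f_{k_{l+1}}-f_{k_l}$ on this one circle. By (A.2) and (A.4),

$$\delta_{r_*}(k_1,k_s)\le c\sum_{l<s}\delta_{r_*}(k_l,k_{l+1})\le c\,\Lambda(k_1,k_s).$$

Inequality (A.4) also applies to the pairs $(i_0,k_1)$ and $(k_s,i_1)$. One more use of (A.3), with radii $r_0<r_*$ and indices $i_0,k_1,k_s,i_1$, proves the claim.

The lemma is the case $\mu=n$, $r=\alpha$, $r'=1$. $\square$

*Proof of Lemma 4.*

**Step 1: Rational approximants.** Put $b_k(z)=\sum_jb_{k,j}z^j$. Split the formal series $b_kF$ as $U_k+T_k$, where $U_k$ contains the terms of degree less than $k$. In particular, $U_0=0$. By (5), the coefficients of $T_k$ in degrees $k,\dots,k+n$ have norm at most $\eta_k$. Now

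$$Z_k:=b_kU_{k+1}-b_{k+1}U_k=b_{k+1}T_k-b_kT_{k+1}.$$

The first expression has degree at most $k+n$. The second has no terms of degree below $k$, and its coefficients up to degree $k+n$ have norm at most $\eta_k+\eta_{k+1}$. With $\gamma_k=(n+1)(\eta_k+\eta_{k+1})$, it follows that

$$\|Z_k(z)\|\le\gamma_k|z|^k\max(1,|z|)^n. \tag{A.5}$$

Apply Lemma 7 to the chain $(1,0),(b_{k_0},U_{k_0}),\dots,(b_L,U_L)$. For any $k_0\le L$, this gives

$$\frac{|U_L|_{\alpha\Delta}}{|b_L|_\Delta}\le c(n,\alpha)\left(\frac{|U_{k_0}|_\Delta}{|b_{k_0}|_\Delta}+\sum_{k\ge k_0}\frac{|Z_k|_\Delta}{|b_k|_\Delta|b_{k+1}|_\Delta}\right). \tag{A.6}$$

We also need a lower bound for $|b_k|_\Delta$. Let $\Delta$ have centre $z_0$ and radius $\sigma$, with $|z_0|\le1$. Write $b_k=\beta\prod_\lambda(z-\lambda)$. The normalization in (5) gives $|\beta|\prod_\lambda(1+|\lambda|)\ge1$. Jensen's formula gives $|b_k|_\Delta\ge|\beta|\prod_\lambda\max(\sigma,|z_0-\lambda|)$. Since $1+|\lambda|\le2+|z_0-\lambda|$,

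$$\frac1{|b_k|_\Delta}\le\prod_\lambda w_\lambda(z_0),\qquad w_\lambda(z_0):=1+\frac2{\max(\sigma,|z_0-\lambda|)}. \tag{A.7}$$

**Step 2: Proof of a).** In (A.6), take $k_0=0$ and $\Delta=\{|z|\le\sigma\}$ with $\sigma<1$. By (A.5) and (A.7), the right side is finite. Also $|b_L|_\Delta\le1$. Since $\alpha$ and $\sigma$ can be taken arbitrarily close to $1$, the $U_L$ are uniformly bounded on compact subsets of the unit disc.

Let $b$ be any subsequential limit of $b_L$. It is non-zero by the normalization. Along this subsequence, each coefficient of $U_L$ converges to the corresponding coefficient of $bF$. By Cauchy's estimates, $bF$ converges in the unit disc, and $U_L\to bF$ locally uniformly.

The series $bF$ vanishes at $0$ to at least the same order as $b$. Hence $F=(bF)/b$ is holomorphic near $0$ and meromorphic in the disc. Its poles are roots of $b$, with multiplicity, so their number $d$ is at most $n$. This proves a).

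If $d\ge1$, fix $\rho_0<1$ larger than the moduli of all the poles. The preceding argument applies to every subsequential limit $b$. Hurwitz's theorem therefore gives $k_0$ such that each $b_k$ with $k\ge k_0$ has at least $d$ roots in $|z|<\rho_0$. If $d=0$, put $\rho_0=0$ and $k_0=0$. Set $\nu=n-d$.

**Step 3: Proof of b) for $\nu\ge1$, and of c).** Let $0<\sigma\le(1-\rho_0)/4$ and $|z_0|=1-2\sigma$. Let $\Delta$ be the disc with centre $z_0$ and radius $\sigma$. It contains no pole of $F$.

Take $\alpha=1/2$ in (A.6), and let $L\to\infty$ along a subsequence with $b_L\to b$. The left side tends to $|bF|_{\Delta/2}/|b|_\Delta$. Since $b$ has at most $n$ roots, the estimate (A.1), rescaled, gives a circle about $z_0$ inside $\Delta/2$ on which $|b|\ge|b|_\Delta/c(n)$. By the maximum principle and (A.5),

$$\|F(z_0)\|\le c(n)\left(\frac K{|b_{k_0}|_\Delta}+\sum_{k\ge k_0}\frac{\gamma_k(1-\sigma)^k}{|b_k|_\Delta|b_{k+1}|_\Delta}\right), \tag{A.8}$$

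where $K$ is the maximum of $\|U_{k_0}\|$ on the closed unit disc.

Let $\langle\cdot\rangle$ denote the mean over the circle $|z_0|=1-2\sigma$, whose radius is at least $1/2$. The part of this circle within distance $s$ of any given point has relative length at most $c\,s$. Since $2\nu\ge2$, it follows that $\langle w_\lambda^{2\nu}\rangle\le c\,\sigma^{1-2\nu}$, uniformly in $\lambda$.

For $k\ge k_0$, at least $d$ factors in (A.7) are bounded by $1+4/(1-\rho_0)$, and at most $\nu$ factors remain. Hölder's inequality gives
$$\big\langle|b_k|_\Delta^{-2}\big\rangle\le c\,\sigma^{1-2\nu}.$$
Average (A.8), using the Cauchy–Schwarz inequality and $|b_{k_0}|_\Delta\le1$. We obtain

$$\langle\|F\|\rangle\le c\,\sigma^{1-2\nu}\Big(K+\sum_{l\ge0}\gamma_l(1-\sigma)^l\Big). \tag{A.9}$$

The principal parts of $F$ are bounded on these circles, uniformly in $\sigma$. For large $k$, take $\sigma=1/(k+4)$, so that $(1-2\sigma)^{-k}\le e^2$. Cauchy's formula and (A.9) give

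$$\|r_k\|\le c+c\,\sigma^{1-2\nu}\Big(K+\sum_{l\ge0}\gamma_l(1-\sigma)^l\Big).$$

The last sum is $O(\sigma^{-q-1})$, and it is $o(\sigma^{-q-1})$ if $\eta_l=o(l^q)$. This proves b) for $\nu\ge1$.

If $d=0$, then $K=0$, there are no principal parts, and $\sigma=1/(k+4)$ is admissible for every $k\ge0$. The constant in (A.9) then depends only on $n$. This proves c).

**Step 4: Proof of b) for $\nu=0$.** For $k\ge k_0$, all $n$ roots of $b_k$ now lie in $|z|<\rho_0$. Fix $\rho\in(\rho_0,1)$. On the annulus $\rho\le|z|\le1/\rho$, we have $|b_k|\ge((\rho-\rho_0)/2)^n$.

Hence $Z_k/(b_kb_{k+1})$ is holomorphic there and, by (A.5), bounded by $c\,\gamma_k|z|^k$. Integrate over the inner boundary if $k\ge j$, and over the outer boundary if $k<j$. This shows that its $j$-th Laurent coefficient has norm at most $c\,\gamma_k\rho^{|k-j|}$.

On $|z|=\rho$, telescoping and Step 2 give the uniformly convergent expansion

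$$F=\frac{U_{k_0}}{b_{k_0}}+\sum_{k\ge k_0}\frac{Z_k}{b_kb_{k+1}}.$$

For $j\ge0$, the $j$-th Laurent coefficient of $F$ on this circle is $r_j$, because the principal parts contribute only negative powers. The $j$-th coefficient of $U_{k_0}/b_{k_0}$ is $O(\rho^j)$. Therefore

$$\|r_j\|\le c\,\rho^j+c\sum_{k\ge k_0}\gamma_k\rho^{|k-j|}.$$

This is $O(j^q)$, and it is $o(j^q)$ if $\eta_k=o(k^q)$. $\square$

## Appendix B. Proof of Lemma 6

*Proof.* Suppose that, for every $k$, inequality (9) fails for some $\omega_k\in\Omega$ and $v_k\in V_{\omega_k}$. Then $v_k\notin W$.

Both sides of (9) are homogeneous in $v$, and neither changes when a member of $W$ is added to $v$. By (1), the $L^2[0,T_0]$ norm is a norm on each $V_\omega$. We may therefore assume that $v_k$ has unit norm in $L^2[0,T_0]$ and is orthogonal to $W$ there.

By (1), the left side of (9) is now bounded uniformly in $k$. The failure of (9) gives

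$$\operatorname{dist}_k\big(v_k(\cdot-\theta_j),V_{\omega_k}\big)\le c/k\qquad\text{for }j\le k. \tag{B.1}$$

By compactness of $\Omega$ and Lemma 2a), there is a subsequence along which $\omega_k\to\omega$ and $v_k\to v\in V_\omega$, locally uniformly. The limit $v$ has unit norm and is orthogonal to $W$.

Fix $j$. By (B.1), the function $v(\cdot-\theta_j)$ is a locally uniform limit of free outputs of the $\omega_k$. So it belongs to $V_\omega$, by Lemma 2a). Since this holds for every $j$, Lemma 1 gives $v\in W_\omega$. By Lemma 2b), $W_\omega=W$. Thus $v$ is a unit vector of $W$ that is orthogonal to $W$, which is impossible. $\square$
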